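\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HL}{\mathcal{H}(@,\downarrow)}
\newcommand{\dn}[1]{{\downarrow}#1.}
\newcommand{\nomi}{\mathbf{i}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\out}{\mathsf{out}}
\renewcommand{\phi}{\varphi}
\renewcommand{\emptyset}{\varnothing}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{A Converse of the Sahlqvist Theorem\\ for Hybrid Logic with Binder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If $\chi$ is a Sahlqvist antecedent, then $\chi\to\pi$ has a first-order frame correspondent for every positive $\pi$. We prove a converse for polymodal $\HL$, admitting pure guards under the boxes of Sahlqvist antecedents. An arbitrary sentence $\chi$ has this property if and only if its closure under enlarging valuations is defined by such an antecedent, and one explicit consequent suffices as a test. A positive $\chi$ has the property if and only if it is itself equivalent to such an antecedent, if and only if all the implications $\chi\to\pi$ are preserved under MacNeille completions of discrete general frames. The proof rests on a definability theorem for first-order logic, which also gives a semantic characterization of these antecedents and a two-sorted converse of the Ackermann lemma. For positive formulas of the basic modal language over serial frames, we obtain converses of both the correspondence and the canonicity part of the Sahlqvist theorem, without guards or additional modalities.
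\end{abstract}

\section{Introduction}

\paragraph{Hybrid logic} The language $\HL$ extends modal logic with names for worlds, an operator $@$ for evaluating a formula at a named world, and a binder $\downarrow$ for naming the current world. On models it has the expressive power of the bounded fragment of first-order logic \cite{ABM01}. On frames it expresses universal monadic second-order conditions.

\paragraph{Correspondence theory} Sahlqvist \cite{Sa75} and van Benthem \cite{vB83} showed that such a condition is first-order when the antecedent of the formula supplies definable minimal valuations and the consequent is positive. The same idea, in the form of the Ackermann lemma \cite{Ac35}, underlies the inductive formulas \cite{GV06} and the algorithms $\mathsf{SQEMA}$ \cite{CGV06} and $\mathsf{ALBA}$ \cite{CP12}. Zhao \cite{Zh21} carried it over to $\HL$, proved completeness for a subclass of his Sahlqvist formulas in \cite{Zh22}, and asked in \cite{Zh21} which formulas survive canonical extensions or MacNeille completions.

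\paragraph{The converse problem} These results give sufficient conditions. For individual formulas, no decidable condition can be both necessary and sufficient \cite{Ch91}. However, the Sahlqvist theorem is uniform: it asks nothing of the consequent except positivity. So there is an exact question to ask.
\begin{quote}
For which $\chi$ does $\chi\to\pi$ have a first-order correspondent for every positive $\pi$?
\end{quote}
Individual formulas can be first-order for reasons unrelated to definable valuations, as the McKinsey axiom is on transitive frames \cite{vB76}. The question is whether this can happen uniformly in the consequent.

\paragraph{Results} We show that it cannot. We add one clause to Zhao's syntax, allowing a pure condition under a box as in $\Box(\Box\bot\to p)$, and call the resulting antecedents \emph{guarded}. The main results concern the polymodal language.
\begin{enumerate}
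\item An arbitrary sentence $\chi$ has the property above iff one guarded Sahlqvist antecedent can replace $\chi$ in front of all positive consequents without changing validity. It is enough to test one consequent, which is $\dia{e}[e_1]p$, for fresh modalities $e,e_1$, when $\chi$ has one variable and no nominals (Theorem \ref{thm:main}).
\item All the implications $\chi\to\pi$ are preserved under MacNeille completions of discrete general frames iff every valuation satisfying $\chi$ includes a purely definable one satisfying $\chi$ (Theorem \ref{thm:mac}). This settles the MacNeille part of Zhao's question in its uniform version.
\item A sentence is logically equivalent to a guarded Sahlqvist antecedent iff the valuations satisfying it have a countable base on every countable frame (Theorem \ref{thm:char}).
\item A positive $\chi$ is either equivalent to a guarded Sahlqvist antecedent, or its test implication has no correspondent even in least fixed-point logic or in $L_{\omega_1\omega}$ (Corollary \ref{cor:pos}).
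\end{enumerate}
For nominal-free antecedents and local correspondents, the characterization in the first item also holds in the one-modality language of \cite{Zh21} (Theorem \ref{thm:one}). For positive antecedents of the basic modal language we prove the corresponding converse for canonicity (Theorems \ref{thm:K} and \ref{thm:KD}).

\paragraph{Earlier work} Van Benthem classified the first-order modal reduction principles \cite{vB76}, and Kikot \cite{Ki15} proved a dichotomy for logics generated by frame conditions of a particular form. Closest to our third result is van Benthem's characterization of the first-order conditions closed under intersections of predicates \cite{vB05}. There are also characterizations of the completely additive and of the continuous modal formulas; see \cite{Fo08,BCY26}. These characterizations do not start from the existence of correspondents.

Our definability theorem is a one-sided form of the theorem of Chang, Makkai and Reyes \cite{Ch64,Ma64,Re70} that a predicate with few possible interpretations is definable with parameters. The use of Baire category for such results is due to Reyes. Our test frames generalize van Benthem's L\"owenheim--Skolem argument for the McKinsey axiom \cite{vB75}, and the prototype of our results on canonicity is Goldblatt's theorem that this axiom is not canonical \cite{Go91}.

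\paragraph{Structure of the paper} Sections \ref{sec:hyb} and \ref{sec:fo} fix notation and recall the tools. Section \ref{sec:sahl} introduces guarded antecedents and states the main theorems. The definability theorem is in Section \ref{sec:ack}, and the main theorems are derived from it in Section \ref{sec:proofs}. Section \ref{sec:modal} treats the basic modal language, and Section \ref{sec:concl} lists what remains open.

\section{Preliminaries on hybrid logic with binder}\label{sec:hyb}

\subsection{Language and syntax}

\begin{definition}
We fix disjoint countably infinite sets of propositional variables $p$, nominals $\nomi$, state variables $x$ and modalities $a$. A \emph{term} $t$ is a nominal or a state variable. The formulas of $\HL$ are
\[
\phi::=p\mid\bot\mid\top\mid t\mid\neg\phi\mid\phi\land\phi\mid\phi\lor\phi\mid\phi\to\phi\mid\dia{a}\phi\mid[a]\phi\mid @_t\phi\mid\dn{x}\phi .
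\]
\end{definition}

A \emph{sentence} has no free state variables. A \emph{pure} formula has no propositional variables. A formula is \emph{positive} (\emph{negative}) if each occurrence of a propositional variable lies under an even (odd) number of negations, where the left side of $\to$ counts as a negation. Pure formulas are both positive and negative. The \emph{depth} of a formula is its nesting depth of modalities. A \emph{modal} formula has no terms, $@$ or $\downarrow$. It is \emph{basic} if it uses only one fixed modality, written $\Diamond,\Box$.

\subsection{Semantics}

A \emph{frame} $\mathbb{F}=(W,(R_a)_a)$ has a binary relation for each of the finitely many modalities under consideration. A model on $\mathbb{F}$ interprets propositional variables by subsets of $W$ and nominals by points, and an assignment interprets state variables by points. The modal clauses are the usual ones. A term is true just at the point it denotes, $@_t\phi$ is true iff $\phi$ is true at that point, and $\dn{x}\phi$ is true at $w$ iff $\phi$ is true at $w$ once $x$ is reassigned to $w$.

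Sentences are \emph{equivalent} if they are true at the same points of all models. A sentence $\phi$ is \emph{valid at} $w$ in $\mathbb{F}$ if it is true at $w$ in all models on $\mathbb{F}$, and \emph{valid on} $\mathbb{F}$ if it is valid at all points. A \emph{local correspondent} of $\phi$ is a first-order formula defining, in each frame, the points at which $\phi$ is valid. A \emph{global correspondent} is a first-order sentence defining the frames on which $\phi$ is valid. A local correspondent gives a global one.

\begin{definition}
A \emph{discrete general frame} is a pair $(\mathbb{F},\mathbb{A})$, where $\emptyset\neq\mathbb{A}\subseteq\mathcal{P}(W)$ contains the truth set of every formula whenever the propositional variables are interpreted in $\mathbb{A}$ and the terms are interpreted arbitrarily. Validity on $(\mathbb{F},\mathbb{A})$ refers to these interpretations. A sentence is \emph{di-persistent} if its validity on a discrete general frame $(\mathbb{F},\mathbb{A})$ always implies its validity on $\mathbb{F}$.
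\end{definition}

Here $\mathbb{A}$ is a Boolean algebra containing the singletons, so its MacNeille completion is $\mathcal{P}(W)$. Di-persistence is thus preservation under MacNeille completions of discrete general frames.

\begin{definition}
A sentence $\phi$ has the \emph{L\"owenheim--Skolem property} if every countable set of points of a frame validating $\phi$ lies in a countable substructure validating $\phi$.
\end{definition}

This holds if the frames of $\phi$ are defined by a sentence of first-order logic, of $L_{\omega_1\omega}$, or of least fixed-point logic \cite{Fl99}. Throughout, countable includes finite.

\section{Preliminaries on first-order logic}\label{sec:fo}

\subsection{Solutions and bases}

Let $L$ be a finite signature of relation symbols and constants, and let $P=(P_1,\ldots,P_n)$ be further relation symbols of any arities. A \emph{valuation} on an $L$-structure $M$ is an interpretation $V=(V_1,\ldots,V_n)$ of $P$. Valuations are ordered by componentwise inclusion, and $[B,V]=\{U\mid B\subseteq U\subseteq V\}$.

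\begin{definition}
Let $\chi$ be an $L(P)$-sentence. A \emph{solution} of $\chi$ on $M$ is a valuation $V$ with $(M,V)\models\chi$, and $\Sol(\chi,M)$ is the set of solutions. A subset $\mathcal{B}\subseteq\Sol(\chi,M)$ is a \emph{base} if for every solution $V$ there is $B\in\mathcal{B}$ with $B\subseteq V$ and $[B,V]\subseteq\Sol(\chi,M)$. The \emph{upward closure} of $\chi$ is the second-order sentence
\[
\chi^\uparrow(P):=\exists Q\,(Q\subseteq P\land\chi(Q)).
\]
\end{definition}

We use the same terminology for $\chi^\uparrow$. We call $\chi$ \emph{monotone} if it is equivalent to $\chi^\uparrow$, as every positive sentence is. For monotone $\chi$, a base is simply a set of solutions such that every solution includes one of them.

\begin{definition}
An \emph{Ackermann sentence} is a finite disjunction of sentences
\begin{equation}\label{eq:ack}
\exists\bar y\,\Big(\bigwedge_{k\leq n}\forall\bar x\,(\alpha_k(\bar x,\bar y)\to P_k\bar x)\ \land\ \nu(P,\bar y)\Big),
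\end{equation}
where the $\alpha_k$ are $L$-formulas and $P$ occurs only negatively in $\nu$. It is \emph{simple} if $P$ does not occur in any of the formulas $\nu$.
\end{definition}

We write $\alpha(\bar b)$ for the valuation defined by the $\alpha_k$ with parameters $\bar b$, and abbreviate the first conjunct in \eqref{eq:ack} to $\alpha(\bar y)\subseteq P$.

\begin{lemma}[Ackermann \cite{Ac35}]\label{lem:ack}
If $V$ satisfies \eqref{eq:ack} with witnesses $\bar b$, then so does every member of $[\alpha(\bar b),V]$. Consequently, if $\chi$ is an Ackermann sentence and $\nu'$ is negative in $P$, then $\exists P(\chi\land\nu')$ is equivalent to a first-order sentence.
\end{lemma}

\begin{proof}
Negative formulas remain true when the valuation shrinks. The first-order equivalent is the disjunction of the sentences $\exists\bar y\,(\nu\land\nu')[\alpha(\bar y)/P]$.
\end{proof}

\subsection{The standard translation}

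Let $\chi$ be a sentence of $\HL$ with propositional variables among $p_1,\ldots,p_n$, where $n\geq1$, and with nominals $\nomi_1,\ldots,\nomi_m$. Let $L_\chi$ consist of a symbol $R_a$ for each modality of $\chi$ and constants $i_0,\ldots,i_m$. An $L_\chi$-structure $M$ is a frame with domain $W$ and distinguished points $w_0,\ldots,w_m$. Given a valuation $V$, we evaluate $\chi$ at $w_0$, with $\nomi_j$ denoting $w_j$ and $p_k$ denoting $V_k$. The standard translation \cite{ABM01,Zh21} turns $\chi$ into an $L_\chi(P)$-sentence with the same polarities, which we also call $\chi$.

Let $d$ be the depth of $\chi$, and let $N$ be the set of points reachable from some $w_j$ in at most $d$ steps. We write $M|N$ and $V|N$ for the restrictions to $N$. The next lemma is a form of the equivalence between $\HL$ and the bounded fragment \cite{ABM01}.

\begin{lemma}\label{lem:loc}
\begin{enumerate}
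\item $V$ is a solution of $\chi$ on $M$ iff $V|N$ is a solution on $M|N$. The same holds for $\chi^\uparrow$.
\item For each $L_\chi(P)$-formula $\theta(\bar x)$ there is a hybrid formula $\theta^\sharp$, with the same polarities and one more state variable $r$, with the following property. If $r$ denotes $w_0$ and $\bar x$ denote points of $N$, then $\theta^\sharp$ is true, at any point, iff $(M|N,V|N)\models\theta$.
\item Each subset of $N$ definable with parameters in $M|N$ is the truth set in $M$ of a pure formula under some assignment.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By induction, restriction to $N$ does not affect a subformula of depth $l$ when the current point and the values of its free state variables are reachable from the $w_j$ in at most $d-l$ steps. The claim for $\chi^\uparrow$ follows from the claim for $\chi$.

(2) Put $t_0=r$ and $t_j=\nomi_j$ for $j\geq1$, and replace each constant $i_j$ by $t_j$. Translate $R_ast$, $s=t$ and $P_ks$ as $@_s\dia{a}t$, $@_st$ and $@_sp_k$, keep the Boolean connectives, and put
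\[
(\exists x\,\theta)^\sharp=\bigvee_{j,u}@_{t_j}\dia{u}\dn{x}\theta^\sharp,\qquad
(\forall x\,\theta)^\sharp=\bigwedge_{j,u}@_{t_j}[u]\dn{x}\theta^\sharp .
\]
Here $u$ ranges over the strings of at most $d$ modalities of $\chi$, so $x$ ranges over $N$.

(3) The set defined by $\alpha(x,\bar y)$ is the truth set of $\dn{z}\bigvee_{j,u}@_{t_j}\dia{u}\dn{x}(@_xz\land\alpha^\sharp)$.
\end{proof}

\subsection{Recursive saturation and interpolation}

A structure in a finite signature is \emph{recursively saturated} if it realizes every finitely satisfiable recursive set of formulas with finitely many free variables and parameters. We use the following classical facts. For (F1)--(F3) see \cite{BS76} and \cite[Chapter 15]{Ka91}; (F4) is Lyndon's interpolation theorem \cite{Ly59}.
\begin{itemize}
\item[(F1)] Every consistent theory in a finite signature has a countable recursively saturated model. Reducts of recursively saturated structures are recursively saturated.
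\item[(F2)] In a countable recursively saturated structure, finite tuples of the same type are conjugate under an automorphism.
\item[(F3)] Let $\mathfrak{A}$ be countable and recursively saturated, and let $\bar a$ be a finite tuple in it. If a recursive theory $T$, with finitely many additional symbols, is consistent with $\mathrm{Th}(\mathfrak{A},\bar a)$, then $(\mathfrak{A},\bar a)$ has an expansion satisfying $T$.
\item[(F4)] If $\theta_1\models\theta_2$, then there is $\theta$ with $\theta_1\models\theta\models\theta_2$ such that a relation symbol other than equality occurs positively (negatively) in $\theta$ only if it does so in both $\theta_1$ and $\theta_2$.
\end{itemize}

\section{Guarded Sahlqvist antecedents}\label{sec:sahl}

\begin{definition}
\emph{Inner formulas} $\iota$ and \emph{guarded Sahlqvist antecedents} $\sigma$ are given by
\begin{align*}
\iota&::=p\mid\iota\land\iota\mid[a]\iota\mid @_t\iota\mid\dn{x}\iota\mid\gamma\to\iota,\\
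\sigma&::=\iota\mid\nu\mid\sigma\land\sigma\mid\sigma\lor\sigma\mid\dia{a}\sigma\mid @_t\sigma\mid\dn{x}\sigma,
\end{align*}
where the \emph{guard} $\gamma$ is pure and $\nu$ is negative.
\end{definition}

Without guards, these are up to equivalence the formulas $\phi\land\neg\psi$ for which $\phi\leq\psi$ is a Sahlqvist inequality of order-type $(1,\ldots,1)$ in the sense of \cite{Zh21}. The other order-types reduce to this one by substituting $\neg p$ for $p$. Guards are already present in inductive formulas \cite{GV06}. An antecedent compared with a sentence $\chi$ is always taken to be a sentence in the vocabulary of $\chi$.

\begin{lemma}\label{lem:trans}
Let $\chi$ be a sentence of $\HL$.
\begin{enumerate}
\item Every guarded Sahlqvist antecedent in the vocabulary of $\chi$ is equivalent to an Ackermann sentence. If it has no guards, the $\alpha_k$ can be taken positive existential.
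\item If $\chi$, or $\chi^\uparrow$, is equivalent to an Ackermann sentence $\theta$, then it is equivalent to a guarded Sahlqvist antecedent, which is positive if $\theta$ is simple.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The translation of an inner formula at $z$ is equivalent to one of the form $\bigwedge_k\forall x(\alpha_k\to P_kx)$. For $p_k$, let $\alpha_k$ be $x=z$ and let the other components be $\bot$. For $\land$ take disjunctions, for $[a]$ pass to $\exists z'(R_azz'\land\alpha_k[z'/z])$, for $@$ and $\downarrow$ substitute terms, and for a guard conjoin its translation to each $\alpha_k$. Next, disjunctions of formulas \eqref{eq:ack}, with free variables allowed, include the negative formulas and are closed up to equivalence under $\land$, $\lor$ and $\exists$. This covers the clauses for $\sigma$.

(2) By Lemma \ref{lem:loc}, the sentence in question is equivalent to $\dn{r}\theta^\sharp$. The formula $\forall x(\alpha_k\to P_kx)$ is translated into the inner formula $\bigwedge_{j,u}@_{t_j}[u]\dn{x}(\alpha_k^\sharp\to @_xp_k)$. The formula $\nu^\sharp$ is negative, and pure if $\theta$ is simple. The existential quantifiers use only $\lor$, $@$, diamonds and $\downarrow$.
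\end{proof}

\begin{example}
Guards add expressive power. Suppose that $\Box(\Box\bot\to p)$ were equivalent to an antecedent without guards. Let $w_0$ see infinitely many dead ends and one reflexive point $v$, and let $V$ be the set of dead ends. This is the least solution, so $V=\alpha(\bar b)$ for a positive existential $\alpha$, by Lemmas \ref{lem:ack} and \ref{lem:trans}. The map sending one dead end outside $\bar b$ to $v$ and fixing all other points is an endomorphism. Hence $v\in V$, a contradiction.
\end{example}

We now state the main theorems. Choose distinct modalities $e,e_1,\ldots,e_n,f_1,\ldots,f_m$ not occurring in $\chi$. The \emph{test consequent} of $\chi$ is the positive sentence
\[
\tau_\chi:=\dia{e}\bigwedge_{1\leq k\leq n}[e_k]p_k\ \lor\bigvee_{1\leq j\leq m}\dia{f_j}\neg\nomi_j .
\]
Unless stated otherwise, $\pi$ ranges over the positive sentences of $\HL$ in any modalities.

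\begin{theorem}[Converse of the Sahlqvist theorem]\label{thm:main}
For every sentence $\chi$ of $\HL$, the following are equivalent.
\begin{enumerate}
\item $\chi\to\pi$ has a local correspondent for every positive $\pi$.
\item $\chi\to\tau_\chi$ has a global correspondent.
\item $\chi^\uparrow$ is equivalent to a positive guarded Sahlqvist antecedent.
\item There is a guarded Sahlqvist antecedent $\sigma$ such that, for every positive $\pi$, the sentences $\chi\to\pi$ and $\sigma\to\pi$ are valid at the same points of all frames.
\end{enumerate}
\end{theorem}

\begin{theorem}[One modality]\label{thm:one}
Suppose that $\chi$ has no nominals and no modality other than $\Diamond$. Then the conditions of Theorem \ref{thm:main} hold iff $\chi\to\pi$ has a local correspondent for every positive sentence $\pi$ of $\HL$ with no modality other than $\Diamond$.
\end{theorem}

Call a valuation \emph{pure} if each of its components is the truth set of a pure formula under some assignment.

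\begin{theorem}[MacNeille completions]\label{thm:mac}
For every sentence $\chi$ of $\HL$, the following are equivalent.
\begin{enumerate}
\item $\chi\to\pi$ is di-persistent for every positive $\pi$.
\item $\chi\to\tau_\chi$ is di-persistent.
\item On every $L_\chi$-structure, every solution of $\chi$ includes a pure solution.
\end{enumerate}
\end{theorem}

\begin{theorem}[Semantic characterization]\label{thm:char}
A sentence $\chi$ of $\HL$ is equivalent to a guarded Sahlqvist antecedent iff $\Sol(\chi,M)$ has a countable base for every countable $L_\chi$-structure $M$.
\end{theorem}

\begin{corollary}\label{cor:pos}
For every positive sentence $\chi$ of $\HL$, the following are equivalent.
\begin{enumerate}
\item $\chi$ is equivalent to a guarded Sahlqvist antecedent.
\item $\chi\to\pi$ is di-persistent for every positive $\pi$.
\item $\chi\to\pi$ has a local correspondent for every positive $\pi$.
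\item $\chi\to\tau_\chi$ has the L\"owenheim--Skolem property.
\end{enumerate}
The set of positive sentences satisfying these conditions is recursively enumerable and undecidable.
\end{corollary}

\begin{example}
The upward closure of the inductive antecedent $p\land\Box(\Diamond p\to\Box q)$ from \cite{GV06} is defined by $p\land\dn{x}\Box(\Diamond x\to\Box q)$. This sentence distinguishes a reflexive point satisfying $p\land\neg q$ from its unravelling. So condition (3) of Theorem \ref{thm:main} needs the hybrid language even when $\chi$ is modal.

Positivity is needed in Corollary \ref{cor:pos}. The least solution of $\chi=\Box(\Box p\to p)$ is definable by a least fixed point, so (4) holds. But (3) fails, since $\chi\to\Box p$ is L\"ob's axiom.
\end{example}

\section{A converse of the Ackermann lemma}\label{sec:ack}

In this section $L$ is any finite signature of relation symbols and constants, and the $P_k$ have arbitrary arities.

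\begin{theorem}[Definability]\label{thm:def}
A first-order $L(P)$-sentence $\chi$ is equivalent to an Ackermann sentence iff $\Sol(\chi,M)$ has a countable base for every countable $M$. If $\chi$ is also monotone, the Ackermann sentence can be taken simple.
\end{theorem}

For the next three lemmas, let $(M,V)$ be a countable recursively saturated model of $\chi$, and suppose that $\Sol(\chi,M)$ has a countable base $\mathcal{B}$. Let $G$ be the automorphism group of the $L$-structure $M$, and let $G_{\bar a}$ be the pointwise stabilizer of a finite tuple $\bar a$. The group $G$ acts on valuations, preserving inclusion and $\Sol(\chi,M)$. Put
\[
C_{\bar a}:=\bigcap_{h\in G_{\bar a}}hV\ \subseteq\ V.
\]

\begin{lemma}\label{lem:baire}
There is a finite tuple $\bar a$ such that $[C_{\bar a},V]\subseteq\Sol(\chi,M)$.
\end{lemma}

\begin{proof}
With the topology of pointwise convergence, $G$ is a Polish group, and the cosets $gG_{\bar a}$ form a neighbourhood basis at $g$. For $B\in\mathcal{B}$ let
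\[
H_B:=\{g\in G\mid B\subseteq gV\text{ and }[B,gV]\subseteq\Sol(\chi,M)\}.
\]
These countably many sets cover $G$. By the Baire category theorem, the closure of some $H_B$ contains a nonempty open set $O$. Choose $g_0\in H_B\cap O$ and $\bar a$ with $g_0G_{\bar a}\subseteq O$.

The set $\{g\mid B\subseteq gV\}$ is the intersection of the clopen sets $\{g\mid g^{-1}\bar b\in V_k\}$ for $k\leq n$ and $\bar b\in B_k$. It is closed and contains $H_B$, so it contains $g_0G_{\bar a}$. Thus $g_0^{-1}B\subseteq hV$ for all $h\in G_{\bar a}$, that is, $g_0^{-1}B\subseteq C_{\bar a}$. Therefore
\[
[C_{\bar a},V]\subseteq[g_0^{-1}B,V]=g_0^{-1}[B,g_0V]\subseteq\Sol(\chi,M).\qedhere
\]
\end{proof}

Fix such a tuple $\bar a$, and write $C=(C_1,\ldots,C_n)$ for $C_{\bar a}$.

\begin{lemma}\label{lem:core}
Each $\bar b\in C_k$ lies in a subset of $V_k$ defined by an $L$-formula with parameters $\bar a$.
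\end{lemma}

\begin{proof}
If $\bar b'$ has the same $L$-type over $\bar a$ as $\bar b$, then by (F1) and (F2) some $h\in G_{\bar a}$ sends $\bar b'$ to $\bar b$. Since $\bar b\in hV_k$, we get $\bar b'\in V_k$. Hence the recursive set
\[
\{\theta(\bar x,\bar a)\leftrightarrow\theta(\bar b,\bar a)\mid\theta\text{ an $L$-formula}\}\cup\{\neg P_k\bar x\}
\]
is not realized in $(M,V)$. By recursive saturation, some finite subset is not realized. For each $\theta$ in this subset, take whichever of $\theta(\bar x,\bar a)$ and $\neg\theta(\bar x,\bar a)$ holds of $\bar b$. Their conjunction is the required formula.
\end{proof}

\begin{lemma}\label{lem:interp}
Some sentence of the form \eqref{eq:ack} is true in $(M,V)$ and logically implies $\chi$.
\end{lemma}

\begin{proof}
Take new relation symbols $Q$ matching $P$. Let $T$ be the recursive theory consisting of $Q\subseteq P$, of $\neg\chi(Q)$, and of the sentences
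\begin{equation}\label{eq:scheme}
\forall\bar x(\theta(\bar x,\bar a)\to P_k\bar x)\ \to\ \forall\bar x(\theta(\bar x,\bar a)\to Q_k\bar x)
\end{equation}
for all $k\leq n$ and all $L$-formulas $\theta$. In an expansion of $(M,V,\bar a)$ satisfying $T$, Lemma \ref{lem:core} would put the interpretation of $Q$ in $[C,V]$. This contradicts Lemma \ref{lem:baire}. So by (F3) and compactness, a finite $T_0\subseteq T$ is inconsistent with a sentence $\delta(P,\bar a)$ true in $(M,V,\bar a)$.

Consider the instances of \eqref{eq:scheme} in $T_0$. Let $\alpha_k$ be the disjunction of the formulas $\theta$ from the instances with index $k$ whose premise is true in $(M,V,\bar a)$. Then $\alpha(\bar a)\subseteq V$. Add the negated premises of the other instances to $\delta$ as conjuncts. Now $\delta$ and $\alpha(\bar a)\subseteq Q$ together imply all the instances in $T_0$. Replacing the constants for $\bar a$ by variables, we obtain
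\[
\delta(P,\bar y)\land Q\subseteq P\ \models\ \alpha(\bar y)\subseteq Q\to\chi(Q).
\]
The symbols $Q$ occur only negatively on the left, and the symbols $P$ do not occur on the right. By (F4) there is an interpolant $\nu(Q,\bar y)$ that is negative in $Q$ and does not contain $P$. Interpreting both $P$ and $Q$ as $V$ shows that $(M,V)\models\nu(P,\bar a)$. Hence $\exists\bar y(\alpha(\bar y)\subseteq P\land\nu(P,\bar y))$ is true in $(M,V)$. It implies $\chi$ because $\nu$ implies the right-hand side above.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:def}]
For an Ackermann sentence, the solutions of the form $\alpha(\bar b)$ form a base by Lemma \ref{lem:ack}, and on a countable structure there are only countably many.

Conversely, assume that countable bases exist, and let $\Psi$ be the set of sentences \eqref{eq:ack} that imply $\chi$. By Lemma \ref{lem:interp}, the theory $\{\chi\}\cup\{\neg\psi\mid\psi\in\Psi\}$ has no countable recursively saturated model. By (F1) it is inconsistent, so $\chi$ is equivalent to a finite disjunction of members of $\Psi$.

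If $\chi$ is monotone, replace $\nu$ in each disjunct by $\chi[\alpha(\bar y)/P]$. The new disjunct follows from the old one by Lemma \ref{lem:ack}, and it implies $\chi$ by monotonicity.
\end{proof}

\begin{corollary}[Converse of the Ackermann lemma]\label{cor:ack}
For every first-order $L(P)$-sentence $\chi$, the following are equivalent.
\begin{enumerate}
\item $\exists P(\chi\land\nu)$ is equivalent to a first-order sentence for every first-order sentence $\nu$ negative in $P$, where $\nu$ may use new relation symbols and one new sort of individuals.
\item $\chi^\uparrow$ is equivalent to a simple Ackermann sentence.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\exists P(\chi\land\nu)$ and $\exists P(\chi^\uparrow\land\nu)$ are equivalent, (2) implies (1) by Lemma \ref{lem:ack}.

Assume (1). Taking $\nu$ to be $P\subseteq P'$, for new symbols $P'$, shows that $\chi^\uparrow$ is first-order. Next take
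\[
\nu:=\forall u\,\neg\bigwedge_{k\leq n}\forall\bar x\,(S_ku\bar x\to P_k\bar x),
\]
with $u$ of the new sort. Let $M$ be countable with $\Sol(\chi,M)\neq\emptyset$. Interpret the new sort as $\Sol(\chi,M)$, and let $S_kB\bar b$ hold iff $\bar b\in B_k$. Then $\exists P(\chi\land\nu)$ is false. By (1) it remains false in a countable elementary substructure containing $M$. The new sort of that substructure is a countable base of $\Sol(\chi^\uparrow,M)$. If there are no solutions, the empty set is a base. Now apply Theorem \ref{thm:def} to $\chi^\uparrow$.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Combine Theorem \ref{thm:def} with Lemma \ref{lem:trans}.
\end{proof}

For the other theorems, the new sort of Corollary \ref{cor:ack} is replaced by new points that $\chi$ cannot see. Let $M$ be an $L_\chi$-structure and $\mathcal{F}$ a set of valuations on it. The \emph{test frame} $M[\mathcal{F}]$ has the points of $W$, a new point $u_B$ for each $B\in\mathcal{F}$, and a new point $*$. The relations of $M$ are unchanged, and
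\begin{align*}
R_e&=\{(w_0,u_B)\mid B\in\mathcal{F}\}\cup\{(v,*)\mid v\text{ any point other than }w_0\},\\
R_{e_k}&=\{(u_B,v)\mid B\in\mathcal{F},\ v\in B_k\},\qquad R_{f_j}=\{(w_0,w_j)\}.
\end{align*}

\begin{lemma}\label{lem:test}
A model on $M[\mathcal{F}]$ falsifies $\chi\to\tau_\chi$ at $v$ iff $v=w_0$, each $\nomi_j$ denotes $w_j$, and the restriction of the valuation to $W$ is a solution of $\chi$ that includes no member of $\mathcal{F}$.
\end{lemma}

\begin{proof}
At $v\neq w_0$, the point $*$ witnesses the first disjunct of $\tau_\chi$. At $w_0$, the disjunct $\dia{f_j}\neg\nomi_j$ fails iff $\nomi_j$ denotes $w_j$, and the first disjunct fails iff the valuation includes no member of $\mathcal{F}$. When the nominals denote the $w_j$, the evaluation of $\chi$ at $w_0$ never leaves $W$.
\end{proof}

\begin{lemma}\label{lem:LS}
If $\chi\to\tau_\chi$ has the L\"owenheim--Skolem property, then $\Sol(\chi^\uparrow,M)$ has a countable base for every countable $M$.
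\end{lemma}

\begin{proof}
By Lemma \ref{lem:test}, $\chi\to\tau_\chi$ is valid on $M[\Sol(\chi,M)]$. So it is valid on a countable substructure containing $W\cup\{*\}$. This substructure is $M[\mathcal{B}]$ for a countable $\mathcal{B}\subseteq\Sol(\chi,M)$. By Lemma \ref{lem:test} again, every solution of $\chi$, and hence of $\chi^\uparrow$, includes a member of $\mathcal{B}$.
\end{proof}

For a valuation $V$, let $\mathcal{F}_V$ consist of the valuations that have a singleton $\{v\}$ with $v\notin V_k$ in some component $k$ and are empty elsewhere. A valuation $U$ includes no member of $\mathcal{F}_V$ iff $U\subseteq V$.

The frame $M[\mathcal{F}_V]$ is uniformly interpretable in $(M,V)$. Its domain consists of $W$, a copy of each $W\setminus V_k$, and a copy of $\{w_0\}$ serving as $*$. The relations between these $n+2$ parts have quantifier-free definitions independent of $(M,V)$. So first-order formulas about $M[\mathcal{F}_V]$ translate into first-order formulas about $(M,V)$, by splitting each quantifier according to the parts.

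\begin{lemma}\label{lem:up}
If $\chi\to\tau_\chi$ has a global correspondent $\beta$, then $\chi^\uparrow$ is equivalent to a first-order sentence.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:test}, $(M,V)\models\chi^\uparrow$ iff $M[\mathcal{F}_V]\models\neg\beta$. Translate $\neg\beta$ along the interpretation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(1)$\Rightarrow$(2) is immediate.

(2)$\Rightarrow$(3). By Lemmas \ref{lem:LS} and \ref{lem:up}, $\chi^\uparrow$ is equivalent to a monotone first-order sentence with a countable base on every countable structure. Theorem \ref{thm:def} gives an equivalent simple Ackermann sentence, and Lemma \ref{lem:trans}(2) gives the antecedent.

(3)$\Rightarrow$(4). Let $\sigma$ be equivalent to $\chi^\uparrow$. A valuation satisfying $\chi\land\neg\pi$ satisfies $\sigma\land\neg\pi$. A valuation satisfying $\sigma\land\neg\pi$ includes one satisfying $\chi$, and that one still falsifies the positive sentence $\pi$.

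(4)$\Rightarrow$(1). Replacing by $\bot$ the propositional variables of $\pi$ other than $p_1,\ldots,p_n$ does not affect the validity of $\sigma\to\pi$ at a point. By Lemmas \ref{lem:trans}(1) and \ref{lem:ack}, $\exists P(\sigma\land\neg\pi)$ is then first-order. Negate it and quantify universally over the values of the nominals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
One direction is immediate. For the other, we replace the fresh modalities by a fresh nominal $\nomi$. Put $\out:=\dn{y}@_r\bigwedge_{l\leq d}\Box^l\neg y$, and
\begin{gather*}
\theta_n:=\Box(\out\lor p_n),\qquad\theta_k:=\Box(\out\lor p_k)\land\Diamond(\out\land\theta_{k+1})\quad(k<n),\\
\tau':=\dn{r}@_{\nomi}\big((\out\land\Diamond\nomi)\to\Diamond(\neg\nomi\land\theta_1)\big).
\end{gather*}
The sentence $\tau'$ is positive. Suppose that $\chi\to\tau'$ has a local correspondent.

Let $M$ be a structure with $W=N$, and let $\mathcal{F}$ be a set of valuations on it. Add a point $s$ and points $u_{B,k}$ for $B\in\mathcal{F}$ and $1\leq k\leq n$. Let $s$ see itself and every $u_{B,1}$. Let $u_{B,k}$ see the points of $B_k$ and, if $k<n$, also $u_{B,k+1}$. When $r$ denotes $w_0$, the formula $\out$ holds exactly at the new points, of which only $s$ is reflexive, and $\theta_1$ holds at $u_{B,1}$ iff the valuation includes $B$. Hence $\chi\to\tau'$ is valid at $w_0$ iff every solution of $\chi$ on $M$ includes a member of $\mathcal{F}$.

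If $M$ is countable, take $\mathcal{F}=\Sol(\chi,M)$. Choose a countable elementary substructure that contains $W\cup\{s\}$ and, for each $B$, all or none of the $u_{B,k}$. As in Lemma \ref{lem:LS}, it gives a countable base of $\Sol(\chi^\uparrow,M)$. For $\mathcal{F}=\mathcal{F}_V$, the new frame is uniformly interpretable in $(M,V)$, using $n$ copies of each $W\setminus V_k$. As in Lemma \ref{lem:up}, $\chi^\uparrow$ therefore agrees with a first-order sentence on the structures with $W=N$.

By Lemma \ref{lem:loc}(1), both conclusions extend to structures with $W\neq N$: a base on $M|N$ is a base on $M$, and the first-order sentence can be relativized to the definable set $N$. Theorem \ref{thm:def} and Lemma \ref{lem:trans}(2) now give condition (3) of Theorem \ref{thm:main}.
\end{proof}

The following observation is standard.

\begin{lemma}\label{lem:di}
Every di-persistent sentence $\phi$ has a global correspondent.
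\end{lemma}

\begin{proof}
Given $\mathbb{F}$, let $\mathbb{A}$ consist of the truth sets of nominal-free pure formulas under arbitrary assignments. Substituting such formulas for propositional variables, with their free state variables renamed apart, shows that $(\mathbb{F},\mathbb{A})$ is a discrete general frame. It validates $\phi$ iff $\mathbb{F}$ validates all the resulting pure instances of $\phi$. By di-persistence, the frames of $\phi$ are thus the models of a set $\Gamma$ of first-order sentences. This set implies the standard translation of $\phi$, with the predicates and constants uninterpreted. By compactness a finite subset does so, and its conjunction is a global correspondent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mac}]
(3)$\Rightarrow$(1). Suppose that a model on $\mathbb{F}$ falsifies $\chi\to\pi$. Shrink the values of $p_1,\ldots,p_n$ to a pure solution of $\chi$, and make the other variables empty. The new valuation still falsifies $\chi\to\pi$, and it is admissible in every discrete general frame on $\mathbb{F}$.

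(1)$\Rightarrow$(2) is immediate.

(2)$\Rightarrow$(3). By Lemma \ref{lem:di}, Theorem \ref{thm:main} and Lemma \ref{lem:trans}(1), $\chi^\uparrow$ is equivalent to an Ackermann sentence. Let $V$ be a solution of $\chi$ on $M$, and put $M'=M|N$. By Lemmas \ref{lem:loc}(1) and \ref{lem:ack}, $V|N$ includes a solution $A$ of $\chi^\uparrow$ that is definable with parameters in $M'$. By Lemma \ref{lem:test}, $M'[\mathcal{F}_A]$ does not validate $\chi\to\tau_\chi$. Di-persistence, applied to the general frame in the proof of Lemma \ref{lem:di}, gives a falsifying valuation definable with parameters in $M'[\mathcal{F}_A]$.

Its restriction $U$ to $N$ is a solution of $\chi$ with $U\subseteq A$, again by Lemma \ref{lem:test}. Through the interpretation, $U$ is definable with parameters in $(M',A)$, and hence in $M'$. By Lemma \ref{lem:loc}(1) and (3), $U$ is a pure solution on $M$ included in $V$.
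\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pos}]
Assume (1). Lemmas \ref{lem:trans}(1) and \ref{lem:ack}, applied on $M|N$, together with Lemma \ref{lem:loc}, show that every solution includes a pure one. So (2) follows from Theorem \ref{thm:mac}. Next, (2) implies (3) by Lemma \ref{lem:di} and Theorem \ref{thm:main}, and (3) implies (4) by the L\"owenheim--Skolem theorem. Since $\chi$ is equivalent to $\chi^\uparrow$, (4) implies (1) by Lemma \ref{lem:LS} and Theorem \ref{thm:char}.

Condition (1) is recursively enumerable because first-order equivalence is. For undecidability, let $\theta$ be a pure sentence, let $a$ be a modality not occurring in it, and put $\chi=\theta\land[a](p\lor q)$. If $\theta$ is unsatisfiable, then $\chi$ is equivalent to $\bot$. Otherwise take a countable model of $\theta$, and add countably infinitely many new points as the $a$-successors of $w_0$. Each division of these points between $p$ and $q$ is a minimal solution, so there is no countable base. Thus (1) holds iff $\theta$ is unsatisfiable, and satisfiability of pure sentences is undecidable \cite{ABM99}.
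\end{proof}

\section{Canonicity and the basic modal language}\label{sec:modal}

A \emph{descriptive frame} is a frame on a Stone space in which successor sets are closed and the diamonds send clopen sets to clopen sets. A modal formula is \emph{canonical} if it is valid on the underlying frame of every descriptive frame on which it is true everywhere under all clopen valuations. This amounts to preservation under canonical extensions.

\begin{theorem}\label{thm:K}
For a positive basic modal formula $\chi$, the following conditions are equivalent and decidable.
\begin{enumerate}
\item $\chi$ is equivalent to a guarded Sahlqvist antecedent of the basic modal language.
\item $\chi\to\pi$ has a global correspondent for every positive modal $\pi$, in any modalities.
\item $\chi\to\pi$ is canonical for every positive modal $\pi$, in any modalities.
\end{enumerate}
In (2) and (3) it suffices to take $\pi=\tau_\chi$.
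\end{theorem}

Additional modalities are needed here. The formula $\chi=\Box\Box\bot\land\Box(p\lor q)$ fails (1), since it has no countable base at a point whose successors are countably infinitely many dead ends. But for basic $\pi$, the validity of $\chi\to\pi$ at a point satisfying $\Box\Box\bot$ depends only on the number of successors, counted up to a finite bound, so it is first-order. On serial frames, neither additional modalities nor guards are needed.

\begin{theorem}\label{thm:KD}
For a positive basic modal formula $\chi$, the following conditions are equivalent and decidable.
\begin{enumerate}
\item On serial frames, $\chi$ is equivalent to a formula built from $\top$, $\bot$ and boxed atoms $\Box^lp$ ($l\geq0$) by $\land$, $\lor$ and $\Diamond$.
\item $\Diamond\top\land(\chi\to\pi)$ has a global correspondent for every positive basic modal $\pi$.
\item $\Diamond\top\land(\chi\to\pi)$ is canonical for every positive basic modal $\pi$.
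\end{enumerate}
\end{theorem}

For the rest of the section, $\chi$ is a positive basic modal formula of depth at most $d$, where $d\geq2$.

\subsection{Types and trees}

A \emph{type} $t$ of height $h$ consists of a set $\var(t)\subseteq\{p_1,\ldots,p_n\}$ and a set $\suc(t)$ of types of height $h-1$, which is empty if $h=0$. Each point of a model has a unique type of height $h$, and this type determines its formulas of depth at most $h$. The \emph{shape} $\sh(t)$ is obtained from $t$ by erasing the variables at all levels. Each shape $c$ is defined by a variable-free modal formula $\gamma_c$.

Let $t$ have height $h$, and let $c_1,\ldots,c_l$ be shapes of heights $h-1,\ldots,h-l$, where $0\leq l\leq h$. We say that $t$ \emph{forces $p$ along} $c_1,\ldots,c_l$ if $p\in\var(t_l)$ for every sequence $t=t_0,\ldots,t_l$ with $t_j\in\suc(t_{j-1})$ and $\sh(t_j)=c_j$. Let $\iota_t$ be the conjunction, over all such $p$ and $c_1,\ldots,c_l$, of the formulas
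\[
\Box(\gamma_{c_1}\to\Box(\gamma_{c_2}\to\cdots\Box(\gamma_{c_l}\to p)\cdots)),
\]
read as $p$ when $l=0$. By recursion on the height, put
\[
\sigma_t:=\gamma_{\sh(t)}\land\iota_t\land\bigwedge_{s\in\suc(t)}\Diamond\sigma_s .
\]
This is a guarded Sahlqvist antecedent, and it is true at every point of type $t$.

For a shape $c$ of height $d$ and an infinite set $I$, let $T(c,I)$ be the tree whose nodes are the sequences $((c_1,\xi_1),\ldots,(c_l,\xi_l))$ with $0\leq l\leq d$, $\xi_j\in I$ and $c_j\in\suc(c_{j-1})$, where $c_0=c$. Such a node has \emph{level} $l$ and shape $c_l$. Each node sees its children, and the distinguished point is the root.

\begin{lemma}\label{lem:tree}
Let $t$ be a type of height $d$ that makes $\chi$ true, and let $T=T(\sh(t),I)$. If $\Sol(\chi,T)$ has a base $\mathcal{B}$ with $|\mathcal{B}|\leq|I|$, then $\sigma_t$ implies $\chi$.
\end{lemma}

\begin{proof}
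Put $\kappa=|I|$. A \emph{labelling} is a map $\lambda$ from a set $X$ of nodes to types, with the following properties. The set $X$ contains the root and is closed under ancestors, the root has label $t$, each label has the shape of its node, and the label of a child of $z$ lies in $\suc(\lambda(z))$. A labelling can always be extended to any child of a labelled node.

Define a valuation $A^\lambda$ as follows. Given a node $z$, let $x$ be the last node of $X$ on the path from the root to $z$. Put $z\in A^\lambda_k$ iff $\lambda(x)$ forces $p_k$ along the shapes of the nodes after $x$ on this path. If $z\notin A^\lambda_k$, then $\lambda$ can be extended along the path so that $p_k\notin\var(\lambda(z))$.

We label the whole tree in a sequence of steps of length at most $\kappa$, with one step for each node and one for each member of $\mathcal{B}$. Each step labels finitely many nodes, so fewer than $\kappa$ nodes are labelled before any step.
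\begin{itemize}
\item At the step for a node $z$, label $z$ and its ancestors if necessary. Then give each $s\in\suc(\lambda(z))$ as a label to an unlabelled child of $z$ of shape $\sh(s)$.
\item At the step for $B$, if $B\not\subseteq A^\lambda$, choose $k$ and $z\in B_k\setminus A^\lambda_k$, and extend $\lambda$ so that $p_k\notin\var(\lambda(z))$.
\end{itemize}
At the end, let $V_k=\{z\mid p_k\in\var(\lambda(z))\}$. Under $V$ each node has its label as its type, so $V$ is a solution and includes some $B\in\mathcal{B}$. From now on, let $\lambda$ be the labelling just before the step for this $B$, and let $X$ be its domain. Then $|X|<\kappa$. Also $B\subseteq A^\lambda$, since otherwise that step would have ensured $B\not\subseteq V$.

Suppose that $\sigma_t$ holds at a point $v$ of a model, which we may take to be countable. We define a map $\mu$ from $T$ to this model, level by level, sending the root to $v$, such that:
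\begin{itemize}
\item $\mu(z)$ satisfies $\gamma_c$, where $c$ is the shape of $z$;
\item $\mu(x)$ satisfies $\sigma_{\lambda(x)}$ for $x\in X$;
\item if $z$ has level less than $d$, then $\mu$ maps the children of $z$ onto the successors of $\mu(z)$.
\end{itemize}
If a child of $z$ is in $X$ and has label $s$, then $z\in X$, and the conjunct $\Diamond\sigma_s$ of $\sigma_{\lambda(z)}$ provides its image. For each $c'\in\suc(c)$, there are $\kappa$ children of shape $c'$ outside $X$. Map them onto the nonempty countable set of successors of $\mu(z)$ that satisfy $\gamma_{c'}$. This meets the three requirements.

Let $U$ be the valuation on $T$ pulled back along $\mu$. The first two requirements and the conjuncts $\iota_{\lambda(x)}$ give $A^\lambda\subseteq U$. So $U$ includes the solution $B$, and is itself a solution. By the third requirement, the root under $U$ has the same type of height $d$ as $v$. Hence $\chi$ holds at $v$.
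\end{proof}

Now let $I$ be the Cantor space $2^\omega$. Then $T=T(c,2^\omega)$ is a finite disjoint union of finite powers of $2^\omega$. With this topology it is a descriptive frame whose root is isolated. Let $K(T)$ be the Vietoris space of closed subsets of $T$. It is a Stone space of cardinality at most $2^{\aleph_0}$, in which $\{Z\mid Z\cap E\neq\emptyset\}$ is clopen for every clopen $E\subseteq T$. Let $\mathcal{K}\subseteq K(T)^n$ be the set of solutions of $\chi$ with closed components.

\begin{lemma}\label{lem:closed}
$\mathcal{K}$ is closed in $K(T)^n$, and hence is a Stone space.
\end{lemma}

\begin{proof}
We use the intersection lemma \cite{SV89}: in a descriptive frame, the truth set of a positive formula under a closed valuation $B$ is the intersection of its truth sets under the clopen valuations $E\supseteq B$. So if a closed valuation $B$ is not a solution, then neither is some clopen $E\supseteq B$. The closed valuations included in $E$ form a neighbourhood of $B$ disjoint from $\mathcal{K}$.
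\end{proof}

\subsection{Proofs of the two theorems}

\begin{proof}[Proof of Theorem \ref{thm:K}]
Assume (1). The guards are variable-free, so after distributing boxes and guards over conjunctions, $\chi\to\pi$ is equivalent to an inductive formula with no dependencies between its variables. Inductive formulas have local correspondents and are canonical \cite{GV06,CGV06}. This gives (2) and (3).

For the converses, consider the following decidable condition:
\begin{itemize}
\item[$(\dagger)$] $\sigma_t$ implies $\chi$ for every type $t$ of height $d$ that makes $\chi$ true.
\end{itemize}
It implies (1), since $\chi$ is then equivalent to the disjunction of these finitely many $\sigma_t$. If $\chi\to\tau_\chi$ has a global correspondent, then $(\dagger)$ follows from Lemma \ref{lem:LS} and Lemma \ref{lem:tree} with $I=\omega$.

Suppose that $\chi\to\tau_\chi$ is canonical. Let $T=T(c,2^\omega)$ for any shape $c$ of height $d$. Topologize the test frame $T[\mathcal{K}]$ as the sum of $T$, $\mathcal{K}$ and $\{*\}$. By Lemma \ref{lem:closed} this is a Stone space, and all successor sets are closed. The operator $\dia{e}$ preserves clopen sets because the root is isolated, and $\dia{e_k}$ does so by the definition of the Vietoris topology. So the frame is descriptive.

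If a clopen valuation satisfies $\chi$ at the root, then its restriction to $T$ belongs to $\mathcal{K}$. By Lemma \ref{lem:test}, no clopen valuation falsifies $\chi\to\tau_\chi$. By canonicity no valuation does, so $\mathcal{K}$ is a base. Since $|\mathcal{K}|\leq 2^{\aleph_0}$, Lemma \ref{lem:tree} with $I=2^\omega$ gives $(\dagger)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:KD}]
The Sahlqvist theorem \cite{Sa75} gives (2) and (3) from (1).

All points of serial frames have the same shape $c$ of height $d$, and on these frames each guard is equivalent to $\top$ or $\bot$. So (1) follows from the decidable condition $(\dagger)$ restricted to types of shape $c$. We derive this condition from each of (2) and (3). By Lemma \ref{lem:tree}, it suffices to find an infinite $I$ such that the solutions on $T=T(c,I)$ have a base of size at most $|I|$. This is trivial if there are no solutions or if the empty valuation is a solution, so we exclude these cases. (Neither depends on $I$.)

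Put $\ell_k=k(d+1)$, $\ell=\ell_n$ and $D=d+\ell+1$. For nonempty $\mathcal{F}\subseteq\Sol(\chi,T)$, we extend $T$ to a serial frame $T\langle\mathcal{F}\rangle$. The new points are $v_1,\ldots,v_\ell$, a point $\infty$, points $u_B$ for $B\in\mathcal{F}$, and triples $(k,z,j)$ for $1\leq k\leq n$, $z\in T$ and $1\leq j\leq\ell_k$. Writing $(k,z,0)$ for $z$, we add these edges:
\begin{itemize}
\item each node of level $d$ sees $v_1$, and $v_j$ sees $v_{j+1}$ for $j<\ell$;
\item $v_\ell$ sees $\infty$ and every $u_B$, and $\infty$ sees every point;
\item $u_B$ sees $(k,z,\ell_k)$ whenever $z\in B_k$;
\item for $j\geq1$, $(k,z,j)$ sees $(k,z,j-1)$ and $v_1$.
\end{itemize}
Take the positive formula
\[
\pi:=\Diamond^D\Big(\bigvee_kp_k\ \lor\ \Box\bigvee_k\Diamond^{\ell_k}p_k\Big).
\]

Every point other than the root reaches $\infty$ in fewer than $D$ steps. For $u_B$ this takes $\ell+2$ steps, since $B$ is not the empty valuation, and $\ell+2<D$ because $d\geq2$. Such a point therefore reaches every point in exactly $D$ steps. If $\chi$ holds there, then some $p_k$ holds somewhere, because $\chi$ fails on serial frames under the empty valuation. So $\chi\to\pi$ is valid at all points other than the root.

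At the root, $\chi$ depends only on the valuation on $T$, and $\pi$ is positive. It therefore suffices to consider valuations $V$ that are empty outside $T$. The points reached from the root in exactly $D$ steps are $\infty$ and the $u_B$. Consider a path of length $\ell_{k'}$ from $(k,z,\ell_k)$.
\begin{itemize}
\item If it moves from a triple to $v_1$, it ends among $v_1,\ldots,v_\ell$.
\item Otherwise it ends at a triple outside $T$ if $k'<k$, and at $z$ if $k'=k$. If $k'>k$, it continues from $z$ for more than $d$ and fewer than $\ell$ steps, and ends among $v_1,\ldots,v_\ell$.
\end{itemize}
Thus $\bigvee_{k'}\Diamond^{\ell_{k'}}p_{k'}$ holds at $(k,z,\ell_k)$ iff $z\in V_k$. The boxed formula in $\pi$ therefore holds at $u_B$ iff $B\subseteq V$. It can hold at $\infty$ only if every $V_k$ is all of $T$. Hence $\pi$ holds at the root iff $V$ includes a member of $\mathcal{F}$. We conclude that $T\langle\mathcal{F}\rangle$ validates $\chi\to\pi$ iff $\mathcal{F}$ is a base.

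Under (2), take $I=\omega$. Choose a countable elementary substructure of $T\langle\Sol(\chi,T)\rangle$ containing at least one $u_B$ and all points not of that form. It is $T\langle\mathcal{B}\rangle$ for a countable $\mathcal{B}$, and it validates $\chi\to\pi$. So $\mathcal{B}$ is a base.

Under (3), take $I=2^\omega$. The set $\mathcal{K}$ is nonempty, since it contains the full valuation. Topologize $T\langle\mathcal{K}\rangle$ as the sum of $\mathcal{K}$, finitely many copies of $T$ and finitely many isolated points. Each of the finitely many kinds of edges has closed successor sets and clopen preimages of clopen sets, so this is a descriptive frame. A clopen valuation satisfying $\chi$ at the root restricts to a member of $\mathcal{K}$, and hence satisfies $\pi$ there. So no clopen valuation falsifies $\Diamond\top\land(\chi\to\pi)$. By canonicity, $\mathcal{K}$ is a base, and its size is at most $|I|$.
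\end{proof}

\section{Conclusion}\label{sec:concl}

Once pure guards are admitted, the Sahlqvist antecedents of polymodal $\HL$ account, up to upward closure, for every antecedent that has correspondents with all positive consequents. A correspondence theorem that covers any other antecedent must therefore restrict the consequent. Our results do not classify the individual formulas that are first-order, di-persistent or canonical.

We leave four questions open. Does Theorem \ref{thm:one} hold for global correspondents? Can the new sort be removed from Corollary \ref{cor:ack}? Can Kripke completeness of all the hybrid logics axiomatized by $\chi\to\pi$ be added to the conditions of Corollary \ref{cor:pos}? For a modal $\chi$ that is not positive, does canonicity of all the implications $\chi\to\pi$ force them all to be first-order?

\end{document}
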